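# Collapse Without Labels: The Effects of Batch Size and Temperature in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

With infinitely many negative samples, the contrastive InfoNCE loss is minimized by features that are aligned on positive pairs and uniform on the sphere. The minimizers of the expected loss at a given finite batch size are not known. We prove that, when perfect alignment is attainable, they collapse to finitely many points. This holds in every feature dimension $d$ and at every temperature $\tau$ for up to 76 negatives, and for up to 480 negatives when $\tau\ge 1/2$. It holds for the shared-encoder sigmoid loss at every batch size. We also show that the number of points is $\Theta\big((1+1/\tau)^{(d-1)/2}\big)$, both for $M\le76$ negatives and for any $M$ below a constant multiple of $\tau^{-(d-1)/2}$. In this range the information retained by an optimal encoder is set by the temperature, up to an additive constant that does not depend on the batch size.

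## 1 Introduction

Contrastive learning trains an encoder to pick a positive partner out of $M$ negative samples (van den Oord et al., 2018; Chen et al., 2020). The standard account of the resulting features is due to Wang and Isola (2020). As $M\to\infty$, the loss asks for two properties. **Alignment:** the two members of a positive pair receive the same feature. **Uniformity:** the features are uniformly distributed on the sphere.

Training uses a finite $M$, and stochastic gradients follow the expected loss at that $M$. Koromilas et al. (2024, Tables 1 and 2) record the minimizers of this expected loss as unknown for InfoNCE and three of its variants. In supervised classification, optimal features concentrate on one point per class, a phenomenon called neural collapse (Papyan et al., 2020). A contrastive problem on a continuous population has no classes, so there is no evident reason for its features to concentrate.

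We study two questions:

1. At a given batch size, do the optimal features fill a continuum, or do they collapse?
2. If they collapse, what determines the number of points?

### 1.1 Main Results

We optimize over all measurable encoders into the unit sphere of $\mathbb R^d$, $d\ge2$. We assume that some aligned encoder has a feature distribution without atoms. This holds whenever the aligned and uniform encoder of the asymptotic theory exists.

**Theorem 1.1 (Informal version of Theorems 2.1 and 2.2).** *For InfoNCE with $M$ negatives and temperature $\tau$:*

1. *(Collapse) In every dimension, each optimal encoder takes finitely many values almost surely, provided one of the following holds.*

| Temperature | any | $\tau\ge\frac12$ | $\tau\ge1$ | any |
|---|---|---|---|---|
| Negatives | $M\le76$ | $M\le480$ | $M\le5700$ | $M\le e^{\pi^2\tau/2}$ |

2. *(Number of points) If $M\le76$ or $M\le c_d\,\tau^{-(d-1)/2}$, the number of values is $\Theta\big((1+1/\tau)^{(d-1)/2}\big)$, with constants depending only on $d$.*

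Our contributions are the following.

- **Exact collapse at explicit batch sizes.** The conditions in part 1 involve no limit and do not depend on the dimension. They include the values $\tau=0.5$, $M=256$ that Wang and Isola use to illustrate uniformity. The result extends to local minimizers, to the SimCLR and decoupled losses, and to the sigmoid loss with any batch size and bias.
- **The role of temperature.** In the range of part 2, the mutual information between the features of a positive pair is $\frac{d-1}{2}\log(1+1/\tau)+O(1)$. For an aligned and uniform encoder it is infinite.

We do not cover every pair $(M,\tau)$ for InfoNCE. Section 3 states what is left out.

### 1.2 Related Work

**Optima of contrastive losses.** Wang and Isola (2020) identify the limiting loss. Whiteley (2026) shows that the finite loss approaches it at rate $O(1/M)$, and Zhao et al. (2026) give a self-contained proof that the uniform law is the only minimizer of its uniformity term. These results say nothing about the support of a minimizer at finite $M$. Simplex optima are known for a single batch of at most $d+1$ pairs (Koromilas et al., 2024) and for finitely many balanced latent classes (Awasthi et al., 2022). For the sigmoid loss of Zhai et al. (2023), Bangachev et al. (2025) describe the zero-loss configurations of a finite dataset with trainable temperature and bias. In those settings the number of points comes from the data.

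**Discreteness of energy minimizers.** For $M=1$ our problem is a pair energy on the sphere. It is classical that the kernel of such an energy is conditionally positive definite on the support of a minimizer. Bilyk et al. (2021) use this to treat analytic kernels that are not positive definite up to a constant. They show that minimizers have support with empty interior, and are discrete on the circle. Park (2026) proves finite support on the whole sphere for certain rational powers of polynomials. For logarithmic kernels he proves it when the measure is confined to a semialgebraic curve or has semialgebraic support. We assume nothing about the support, and we treat $(M+1)$-point interactions.

**Continuation of positive kernels.** That positivity of an analytic kernel propagates along complex curves goes back to Calabi (1953). Park (2026) continues along an algebraic curve until a singularity is met, and also enlarges infinite sets to analytic arcs. We use both ideas. Our curves need not be algebraic, so we replace the global geometry of the curve by a compactness lemma and a maximum principle. Appendix A summarizes the comparison.

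## 2 Theoretical Results

### 2.1 Problem Setup and Notations

**Contrastive losses.** Let $(x,y)$ be a positive pair with equal marginals. Let $x_1,\dots,x_M$ be independent samples from that marginal, independent of the pair. Put $\beta=1/\tau$. For an encoder $f$ with unit-norm values and for $\lambda\ge0$, define
$$\mathcal L(f)=\mathbb E\log\Big(\lambda+\sum_{i=1}^M e^{\beta f(x)\cdot(f(x_i)-f(y))}\Big).$$
InfoNCE is the case $\lambda=1$. The case $\lambda=0$ is the decoupled loss DHEL of Koromilas et al. (2024). The encoder is *aligned* if $f(x)=f(y)$ almost surely.

**The feature energy.** We rescale features to the sphere $\mathbb S=\{p\in\mathbb R^d:|p|^2=\beta\}$ and write $\mu_f$ for the law of $\sqrt\beta f(x)$. For $z,w\in\mathbb C^d$, let $z\cdot w=\sum_i z_iw_i$, without conjugation, and let $z^2=z\cdot z$. Define
$$k(z,w)=e^{-(z-w)^2/2},$$
so that $k(z,w)=e^{z\cdot w-\beta}$ when $z^2=w^2=\beta$. For a probability measure $\mu$ on $\mathbb S$, put
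$$\mathcal E_{M,\lambda}(\mu)=\mathbb E\log\Big(\lambda+\sum_{i=1}^Mk(U,V_i)\Big),\qquad U,V_1,\dots,V_M\overset{\rm iid}{\sim}\mu .$$
Since $f(x)\cdot f(y)\le1$,
$$\mathcal L(f)\ge\mathcal E_{M,\lambda}(\mu_f),\quad\text{with equality exactly when $f$ is aligned.}\tag{1}$$
We assume throughout that $\lambda>0$ if $M=1$. In the excluded case every mean-zero measure is optimal.

**Other losses.** SimCLR ($\lambda=1$) and DCL ($\lambda=0$; Yeh et al., 2022) put both views of each of $M$ negative pairs in the sum. By concavity,
$$\log(\lambda+S+S')\ge\tfrac12\log(\lambda+2S)+\tfrac12\log(\lambda+2S'),$$
so (1) holds for them with right side $\log2+\mathcal E_{M,\lambda/2}(\mu_f)$. The sigmoid loss with a shared encoder and fixed bias $b$ is
$$\mathbb E\log\big(1+e^{-\beta f(x)\cdot f(y)-b}\big)+M\,\mathbb E\log\big(1+e^{\beta f(x)\cdot f(x_1)+b}\big).$$
For this loss, (1) holds with right side $\text{const}+M\mathcal E_{1,\lambda}(\mu_f)$, where $\lambda=e^{-b-\beta}$. It therefore reduces to the single-negative energy at every batch size.

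### 2.2 Support Size and Entropy as Measures of Collapse

We call $\mu$ a *local minimizer* if it minimizes $\mathcal E_{M,\lambda}$ in some total variation neighborhood. This includes global minimizers, which exist by weak compactness, and local minimizers in the weak topology.

We measure collapse by the size of the support, $N(\mu)=|\operatorname{supp}\mu|$. When it is finite we also use the Shannon entropy $\operatorname{Ent}(\mu)$. For an aligned encoder, $\operatorname{Ent}(\mu_f)$ equals the mutual information between $f(x)$ and $f(y)$.

### 2.3 Main Results

We begin with the qualitative theorem, whose hypothesis is explicit. Define
$$m_*(\tau)=\sup_{c>0}\ \sqrt{1+c^2}\,\exp\Big(c(\pi-\arctan c)-\frac{(c^2-3)^2}{8\tau(1+c^2)}\Big).\tag{2}$$

**Theorem 2.1 (Finite support in every dimension).** *If $M-1<m_*(\tau)$, then every local minimizer of $\mathcal E_{M,\lambda}$ has finite support.*

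The function $m_*$ is nondecreasing. Taking $c=\sqrt3$ gives $m_*(\tau)\ge2e^{2\pi/\sqrt3}>75$ for all $\tau$. Taking $c=4$ gives $m_*(1/2)>480$, and $c=7$ gives $m_*(1)>5700$. For $\tau\ge1/2$, taking $c=2\pi\tau$ gives $m_*(\tau)\ge e^{\pi^2\tau/2}$. For smaller $\tau$ that bound follows from $m_*>75$. This yields the table in Theorem 1.1.

The proof starts from the second variation of the energy. A Hermitian kernel $G$ is *conditionally positive definite* (CPD) on a set if $\sum_{i,j}c_i\bar c_jG(z_i,z_j)\ge0$ for all finite collections of points in the set and all complex coefficients with $\sum_ic_i=0$. The second variation is CPD on the support of a local minimizer. The next lemma turns large clusters with this property into complex curves with this property.

A *holomorphic kernel* is a function $G(z,w)$ that is holomorphic in $z$ and satisfies $G(w,z)=\overline{G(z,w)}$. A *disc through $z$* is a nonconstant holomorphic map $\gamma$ from the unit disc $\mathbb D$ to $\mathbb C^d$ with $\gamma(0)=z$.

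**Lemma 2.1 (Large clusters produce discs).** *Let $B\subset\mathbb C^d$ be an open ball centered at $z$. Let $X_j\subset B$ be finite sets with $|X_j|\to\infty$ and $\max_{w\in X_j}|w-z|\to0$. There is a disc $\gamma:\mathbb D\to B$ through $z$ with the following properties.*

1. *If bounded holomorphic kernels $G_j$ converge uniformly on $B\times B$ to $G$, and $G_j$ is CPD on $X_j$, then $G$ is CPD on $\gamma(\mathbb D)$.*
2. *If bounded holomorphic functions $g_j$ converge uniformly on $B$ to $g$, and $g_j$ vanishes on $X_j$, then $g$ vanishes on $\gamma(\mathbb D)$.*

The lemma can be applied again at each point of the disc. An infinite support thus generates a set that contains a disc through each of its points. The logarithm in the loss forces certain functions to omit values on this set, and the maximum principle then gives a contradiction. Because the kernels may vary with $j$, the same lemma gives uniform bounds.

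**Theorem 2.2 (Number of points).** *Let $\lambda>0$ and $n_\tau=(1+1/\tau)^{(d-1)/2}$. There are $c,C>0$, depending only on $d$ and $\lambda$, with the following property. If*
$$M\le76\qquad\text{or}\qquad M\tau^{(d-1)/2}\le c,$$
*then every local minimizer $\mu$ of $\mathcal E_{M,\lambda}$ is supported on at most $Cn_\tau$ points, each of mass at most $C/n_\tau$. Consequently*
$$n_\tau/C\le N(\mu)\le Cn_\tau,\qquad |\operatorname{Ent}(\mu)-\log n_\tau|\le\log C .$$

**Corollary 2.1 (Optimal and near-optimal encoders).** *Suppose some aligned encoder has a feature law without atoms. For each loss in Section 2.1, the optimal encoders are exactly the aligned encoders whose law minimizes the corresponding energy, so Theorems 2.1 and 2.2 apply to them.*

*Moreover, fix parameters to which Theorem 2.2 applies, and let $\delta>0$. There is $\epsilon>0$ such that every encoder with loss within $\epsilon$ of the optimum maps a $1-\delta$ fraction of the data to within distance $\delta$ of some set of at most $Cn_\tau$ points.*

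### 2.4 Conclusion

In the ranges above, the contrastive loss alone forces collapse, without labels, latent classes or a restriction on the architecture. In the range of Theorem 2.2, the optimal encoder acts as a quantizer whose number of values is comparable to the number of caps of radius $\sqrt\tau$ needed to cover the sphere.

## 3 Limitations and Future Work

- For InfoNCE we prove nothing when both $M-1\ge m_*(\tau)$ and $M\tau^{(d-1)/2}>c$. The bound on $M$ in Theorem 2.1 is used only to keep a logarithm away from its singularities (Lemma B.3). We conjecture that the support is finite for all $M$ and $\tau$.
- The constants in Theorem 2.2 and the tolerance in Corollary 2.1 come from compactness and are not explicit.
- We use unrestricted shared encoders, a fixed temperature and attainable alignment. Our local minimizers are defined on feature distributions, so the results do not assert that gradient descent on network weights reaches one.

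## References

- P. Awasthi, N. Dikkala, P. Kamath. Do more negative samples necessarily hurt in contrastive learning? ICML, 2022.
- K. Bangachev, G. Bresler, I. Noman, Y. Polyanskiy. Global minimizers of sigmoid contrastive loss. arXiv:2509.18552, 2025.
- D. Bilyk, A. Glazyrin, R. Matzke, J. Park, O. Vlasiuk. Energy on spheres and discreteness of minimizing measures. J. Funct. Anal., 2021. arXiv:1908.10354.
- E. Calabi. Isometric imbedding of complex manifolds. Ann. of Math., 1953.
- T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. ICML, 2020.
- E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.
- J. B. Conway. *Functions of One Complex Variable I*. Springer, 1978.
- P. Koromilas, G. Bouritsas, T. Giannakopoulos, M. Nicolaou, Y. Panagakis. Bridging mini-batch and asymptotic analysis in contrastive learning: from InfoNCE to kernel-based losses. ICML, 2024.
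- A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.
- J. Park. Finite-rank rigidity and Nash-curve discreteness for correlation potentials. arXiv:2610.40475, 2026.
- R. M. Range. *Holomorphic Functions and Integral Representations in Several Complex Variables*. Springer, 1986.
- T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.
- N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.
- C.-H. Yeh et al. Decoupled contrastive learning. ECCV, 2022.
- X. Zhai, B. Mustafa, A. Kolesnikov, L. Beyer. Sigmoid loss for language image pre-training. ICCV, 2023.
- R. Zhao, Y. Chen, J. Zhang, Z. Zou, T. Che. Shared Gaussianization: what Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299, 2026.

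## A Comparison with Other Theoretical Works

| Work | Setting | Conclusion |
|---|---|---|
| Wang and Isola (2020); Zhao et al. (2026) | InfoNCE, $M=\infty$ | Uniform law |
| Awasthi et al. (2022) | Finitely many balanced classes | Simplex |
| Koromilas et al. (2024) | One batch of at most $d+1$ pairs | Simplex |
| Bilyk et al. (2021) | Analytic pair energies not minimized by the uniform law | Empty interior; discrete if $d=2$ |
| Park (2026) | Logarithmic pair energies on semialgebraic curves | Finite support |
| This work | Expected InfoNCE and sigmoid losses, any $d$, stated ranges of $(M,\tau)$ | Finite support and its order in $\tau$ |

## B Proofs

We use the following standard facts.

- **(F1)** The common zero set of any family of holomorphic functions on a ball is an analytic set. It contains a disc through each of its non-isolated points (Chirka, 1989, Chapter 1).
- **(F2, Rouché)** Let $F,F'$ be holomorphic maps into $\mathbb C^d$, defined near a closed ball of $\mathbb C^d$, with $|F'-F|<|F|$ on its boundary. Then they have the same finite number of zeros in the ball, counted with their positive multiplicities (Range, 1986, Chapter IV).
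- **(F3, Schottky)** The holomorphic functions $g$ on $\mathbb D$ that omit two fixed values and satisfy $|g(0)|\le R$ are uniformly bounded on $|t|\le1/2$ (Conway, 1978).
- **(F4, Hurwitz)** A locally uniform limit of holomorphic functions on $\mathbb D$ that omit a value $s$ either omits $s$ or is identically $s$ (Conway, 1978).

We write $\operatorname{Log}$ for the principal logarithm.

### B.1 Proof of Lemma 2.1

Let $\mathcal A$ be the Hilbert space of square-integrable holomorphic functions on $B$. Let $\kappa_w\in\mathcal A$ represent evaluation at $w$, and let $P_j$ be the orthogonal projection onto the span of $\{\kappa_w:w\in X_j\}$. Pass to a subsequence along which $I-P_j$ converges in the weak operator topology to a self-adjoint operator $R$. Put
$$Z=\{w\in B:(Rg)(w)=0\text{ for all }g\in\mathcal A\}.$$
For $w\in Z$ we have $R\kappa_w=0$, and therefore
$$\|\kappa_w-P_j\kappa_w\|^2=\langle(I-P_j)\kappa_w,\kappa_w\rangle\to0.\tag{3}$$

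We claim that $Z$ meets every sphere $\Gamma\subset B$ centered at $z$. Suppose it misses one. By compactness, finitely many functions $Rg_1,\dots,Rg_m$ have no common zero on $\Gamma$. Consider the $d\times m$ complex matrices that annihilate the vector $(Rg_i(w))_i$ for some $w\in\Gamma$. They form the smooth image of a manifold of real dimension
$$(2d-1)+2d(m-1)<2dm,$$
so they have measure zero. After taking linear combinations, we may therefore assume $m=d$.

The maps $F_j=((I-P_j)g_i)_{i\le d}$ vanish on $X_j$. They converge weakly, and hence locally uniformly, to $F=(Rg_i)_{i\le d}$, which has no zero on $\Gamma$. By (F2), the number of zeros of $F_j$ inside $\Gamma$ is bounded for large $j$. But $X_j$ eventually lies inside $\Gamma$ and $|X_j|\to\infty$. This proves the claim.

Thus $z$ is a non-isolated point of the closed set $Z$, and (F1) gives a disc $\gamma$ through $z$ in $Z$. Property 2 follows from (3), since $g(w)=\lim_j\langle g_j,P_j\kappa_w\rangle=0$ for $w\in Z$.

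For property 1, a bounded holomorphic kernel $G$ defines an integral operator $T_G$ on $\mathcal A$ with
$$\|T_G\|\le\operatorname{vol}(B)\sup|G|,\qquad\langle T_G\kappa_w,\kappa_{w'}\rangle=G(w',w).$$
The kernel is CPD on a set exactly when $\langle T_Gv,v\rangle\ge0$ for all $v\perp1$ in the span of the corresponding $\kappa_w$. Take such a $v$ for the set $Z$. Choose $w_j\in X_j$ and put
$$v_j=P_jv-\langle P_jv,1\rangle\kappa_{w_j}.$$
Then $v_j\perp1$, so $\langle T_{G_j}v_j,v_j\rangle\ge0$. By (3) and the boundedness of $\kappa_{w_j}$, we have $v_j\to v$. Hence $\langle T_Gv,v\rangle\ge0$. ∎

We will apply the lemma through the following notion. Let $\mathcal G$ be a family of holomorphic kernels defined on a common neighborhood of the diagonal of $\Omega\times\Omega$, where $\Omega\subset\mathbb C^d$ is open. Let $\mathcal V\subset\mathbb C^d$ be an algebraic set. Call $z\in\Omega$ a *cluster point of $\mathcal G$ in $\mathcal V$* if every neighborhood of $z$ contains arbitrarily large finite subsets of $\mathcal V$ on which all members of $\mathcal G$ are CPD.

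Cluster points form a relatively closed subset of $\Omega$. By Lemma 2.1, every sufficiently small ball around a cluster point contains a disc through it that lies in $\mathcal V$ and on which all members of $\mathcal G$ are CPD. Every point of such a disc is again a cluster point.

**Lemma B.1 (Maximum principle).** *Let $\mathcal R\subset\mathbb C^d$ contain a disc through each of its points. Let $\varphi$ be holomorphic near $\mathcal R$ and nowhere zero on $\mathcal R$. If $\{z\in\mathcal R:|\varphi(z)|\ge\epsilon\}$ is compact for every $\epsilon>0$, then $\mathcal R$ is empty.*

*Proof.* Otherwise $|\varphi|$ attains its maximum over $\mathcal R$ on a nonempty compact set. Choose a point $z$ of largest Euclidean norm in that set, and a disc $\gamma(t)=\sum_na_nt^n$ through $z$ in $\mathcal R$. By the maximum modulus principle, $\varphi\circ\gamma$ is constant. Hence $|\gamma(t)|\le|z|=|a_0|$ for all $t$. Averaging over $|t|=r$ gives $\sum_n|a_n|^2r^{2n}\le|a_0|^2$, so $\gamma$ is constant, a contradiction. ∎

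### B.2 Proof of Theorem 2.1

We first record the optimality conditions. Given $\mu$, write $S_m(z)=\sum_{i=1}^mk(z,V_i)$ and $a=(\lambda+M)/2$. Define
$$\Psi(p)=\mathbb E\log\big(\lambda+S_M(p)\big)+M\,\mathbb E\log\big(\lambda+S_{M-1}(U)+k(U,p)\big),$$
$$H(z,w)=\mathbb E\operatorname{Log}\big(\lambda+S_{M-1}(z)+k(z,\bar w)\big)+\mathbb E\operatorname{Log}\big(\lambda+S_{M-1}(\bar w)+k(z,\bar w)\big),$$
$$J_T(z,w)=\mathbb E\int_1^T e^{-s(a+k(U,z))}\,\overline{e^{-s(a+k(U,w))}}\,\frac{ds}{s}\qquad(T\ge1).$$
Each $J_T$ is a holomorphic kernel on all of $\mathbb C^d\times\mathbb C^d$. The function $H$ is a holomorphic kernel on the open set where the arguments of both logarithms have positive real part for all $V_i\in\mathbb S$. That set contains every pair of real points.

Call $\mu$ *stationary* if $\Psi\ge\int\Psi\,d\mu$ on $\mathbb S$. By continuity, equality then holds on $\operatorname{supp}\mu$.

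**Lemma B.2 (Optimality conditions).**

1. *Every local minimizer is stationary.*
2. *The support of a stationary measure spans $\mathbb R^d$.*
3. *On the support of a local minimizer, $H$ is CPD. If $M\ge2$, so is $H-J_T$ for every $T\ge1$.*

*Proof.* (1) The right derivative of $\mathcal E_{M,\lambda}(\mu+t(\delta_p-\mu))$ at $t=0$ is $\Psi(p)-\int\Psi\,d\mu$.

(2) Suppose the support spans a proper subspace $Y$. In the formula for $\Psi$, replace each $k(p,v)$ by $e^{p\cdot v-\beta}$. This gives a convex function $\tilde\Psi$ on $\mathbb R^d$ that equals $\Psi$ on $\mathbb S$ and depends only on the projection of $p$ onto $Y$. It is strictly convex on $Y$, because $t\mapsto\log(A+e^t)$ is strictly convex for $A=\lambda+S_{M-1}(U)>0$.

The mean $m$ of $\mu$ lies in $Y$ and has $|m|\le\sqrt\beta$, so it is the projection of a point of $\mathbb S$. Stationarity gives $\tilde\Psi(m)\ge\int\tilde\Psi\,d\mu$. By the equality case of Jensen's inequality, $\mu$ is a point mass $\delta_u$. But then $\Psi(-u)<\Psi(u)$, which contradicts stationarity.

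(3) For a signed measure $\nu$, the coefficient of $t^2$ in the polynomial $\mathcal E_{M,\lambda}(\mu+t\nu)$ is
$$\frac M2\iint\big(H+(M-1)D\big)\,d\nu\,d\nu,\qquad D(p,q)=\mathbb E\log\big(A+k(U,p)+k(U,q)\big),$$
where now $A=\lambda+S_{M-2}(U)$. The term $H$ comes from perturbing the anchor and one negative. The term $D$ comes from perturbing two negatives and is absent if $M=1$.

Let $p_i$ be support points and let $c_i$ be real numbers with sum zero. Take $\nu=\sum_ic_i\rho_i$, where $\rho_i$ is the normalized restriction of $\mu$ to a small ball around $p_i$. Then $\mu+t\nu$ is a probability measure for small $t$ of either sign, so the displayed coefficient is nonnegative. Shrinking the balls shows that the real symmetric kernel $H+(M-1)D$ is CPD on the support.

Finally, $\log x=\int_0^\infty(e^{-s}-e^{-sx})\,ds/s$ and $A\le2a$. For coefficients with sum zero, this gives
$$-\sum_{i,j}c_i\bar c_jD(p_i,p_j)=\mathbb E\int_0^\infty e^{-sA}\Big|\sum_ic_ie^{-sk(U,p_i)}\Big|^2\frac{ds}s\ \ge\ \sum_{i,j}c_i\bar c_jJ_T(p_i,p_j)\ \ge0 .$$
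Both assertions follow. ∎

Our next lemma shows that $H$ is regular along the diagonal over the whole complex quadric $\mathcal V_\beta=\{z\in\mathbb C^d:z^2=\beta\}$.

**Lemma B.3.** *For $z\in\mathcal V_\beta$ and $v\in\mathbb S$, we have $k(z,\bar z)>0$ and*
$$\operatorname{Re}k(z,v)\ge-k(z,\bar z)/m_*(\tau).$$
*Hence, if $M-1<m_*(\tau)$, then $H$ is defined near $(z,z)$ for every $z\in\mathcal V_\beta$.*

*Proof.* Write $z=\xi+i\zeta$ with $\xi,\zeta$ real. Then $\xi\perp\zeta$, $|\xi|^2=\beta+|\zeta|^2$ and $k(z,\bar z)=e^{2|\zeta|^2}$. The case $\zeta=0$ is trivial. Otherwise let $v_1,v_2$ be the components of $v$ along $\xi$ and $\zeta$, so that $v_1^2+v_2^2\le\beta$. With $\theta=|\zeta||v_2|$,
$$\operatorname{Re}k(z,v)=e^{|\xi|v_1-\beta}\cos\theta .$$
Fix $c>0$ and put $\eta=4/(1+c^2)$. Two applications of the arithmetic-geometric mean inequality give
$$\begin{aligned}
2|\zeta|^2+\beta-|\xi|v_1&\ge2|\zeta|^2+\beta-\frac\eta2(\beta+|\zeta|^2)-\frac{\beta-v_2^2}{2\eta}\\
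&=\Big(2-\frac\eta2\Big)|\zeta|^2+\frac{v_2^2}{2\eta}-\beta\frac{(1-\eta)^2}{2\eta}\ \ge\ c\theta-\frac{\beta(c^2-3)^2}{8(1+c^2)} .
\end{aligned}$$
The maximum of $-e^{-c\theta}\cos\theta$ over $\theta\ge0$ is $e^{-c(\pi-\arctan c)}/\sqrt{1+c^2}$, attained at $\theta=\pi-\arctan c$. Optimizing over $c$ gives the stated inequality.

If $M-1<m_*(\tau)$, it follows that $\lambda+S_{M-1}(z)+k(z,\bar z)$ and its conjugate have positive real part for all $V_i\in\mathbb S$. ∎

We now exclude cluster points when $M\ge2$. The interaction between two negatives confines them to a region in which certain linear functions omit an open set of values.

**Proposition B.1.** *Let $M\ge2$ and $M-1<m_*(\tau)$, and let $\mu$ be stationary. Then no point of $\mathbb S$ is a cluster point of $\{H-J_T:T\ge1\}$ in $\mathcal V_\beta$.*

*Proof.* Let $\mathcal R$ be the set of cluster points $z$ that satisfy
$$\operatorname{Re}k(u,z)\ge-a\quad\text{for all }u\in\operatorname{supp}\mu.\tag{4}$$
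Every point of $\mathbb S$ satisfies (4), so it suffices to show that $\mathcal R$ is empty. By Lemma B.3, the kernels are defined near every diagonal point over $\mathcal V_\beta$. Hence $\mathcal R$ is closed in $\mathbb C^d$.

Let $z\in\mathcal R$. Take a small ball $B$ around $z$ such that $H$ is bounded on $B\times B$. Take a disc through $z$ in $B\cap\mathcal V_\beta$ on which every $H-J_T$ is CPD, and let $z'$ be a point of this disc. Use the coefficients $1,-1$ at $z',z$ and let $T\to\infty$. This gives
$$\mathbb E\int_1^\infty\Big|e^{-s(a+k(U,z'))}-e^{-s(a+k(U,z))}\Big|^2\frac{ds}s\le4\sup_{B\times B}|H|<\infty .$$
By (4), the second exponential has modulus at most 1. Suppose $z'$ violated (4) at some $u$ in the support. Then the first exponential would grow exponentially in $s$ for all $U$ in a neighborhood of $u$. That neighborhood has positive mass, so the integral would diverge. Thus $z'\in\mathcal R$, and $\mathcal R$ contains a disc through each of its points.

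By Lemma B.2, the support contains a basis $u_1,\dots,u_d$ of $\mathbb R^d$. Choose $s_0\in\mathbb C$ with $e^{s_0-\beta}=-2a$. Since $k(u_i,z)=e^{u_i\cdot z-\beta}$ on $\mathcal V_\beta$, condition (4) keeps each $u_i\cdot z$ at a fixed positive distance from $s_0$. Every factor of
$$\varphi(z)=\prod_{i=1}^d\frac1{u_i\cdot z-s_0}$$
is therefore bounded on $\mathcal R$. As $|z|\to\infty$, the smallest modulus of a factor tends to zero, so $\varphi(z)\to0$ on $\mathcal R$. Lemma B.1 shows that $\mathcal R$ is empty. ∎

For $M=1$ there is no interaction between negatives. We instead obtain omitted values from the singularities of the logarithm. For $\lambda>0$, put
$$G_\lambda(z,w)=\operatorname{Log}\big(\lambda+k(z,\bar w)\big).$$
Since $k(z,\bar z)>0$, this is a holomorphic kernel near the whole diagonal of $\mathbb C^d\times\mathbb C^d$.

**Proposition B.2.** *The kernel $G_\lambda$ has no cluster point in $\mathbb C^d$.*

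*Proof.* Suppose it has one, and write $G=G_\lambda$. Then $G$ is CPD on a disc $\gamma$ contained in a ball $B_0$, where $G$ is defined on $B_0\times B_0$ and bounded there by a constant $A$. Let $L$ be the complex affine hull of $\gamma(\mathbb D)$. Define
$$\gamma^*(t)=\overline{\gamma(\bar t)},\qquad g_z(t)=(z-\gamma^*(t))^2,\qquad\ell(z)=g_z(0),$$
$$\Sigma=\{s\in\mathbb C:\lambda+e^{-s/2}=0\},\qquad\mathcal N=\{z\in L:g_z(\mathbb D)\cap\Sigma=\emptyset\}.$$
The function $g_z(t)$ is holomorphic in $(z,t)$, and the set $\Sigma$ is infinite.

*Step 1: a set containing a disc through each of its points.* For $z$ in $\Omega=\{z:\ell(z)\notin\Sigma\}$, expand near $t=0$:
$$\lambda+e^{-g_z(t)/2}=\big(\lambda+e^{-\ell(z)/2}\big)\exp\Big(\sum_{n\ge1}F_n(z)t^n\Big).\tag{5}$$
Each $F_n$ is holomorphic on $\Omega$. A point $z\in L\cap\Omega$ belongs to $\mathcal N$ exactly when the series in (5) converges on $\mathbb D$. Let $\mathcal R$ consist of the points of $\mathcal N$ that are cluster points in $L$ of the family
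$$A\,G(z,w)-F_n(z)\overline{F_n(w)},\qquad n\ge1.\tag{6}$$

We check that $\gamma(0)\in\mathcal R$. For $z\in\gamma(\mathbb D)$, the left side of (5) equals $\exp G(z,\gamma(\bar t))$. Hence $z\in\mathcal N$, and for $0<r<1$,
$$F_n(z)=r^{-n}\int_0^{2\pi}G\big(z,\gamma(re^{-i\theta})\big)e^{-in\theta}\frac{d\theta}{2\pi}.$$
This pairs $G(z,\cdot)$ with a measure on $\gamma(\mathbb D)$ of total mass zero and total variation at most $r^{-n}$. By continuity, $G$ defines a positive semidefinite form on such measures together with the finitely supported measures of mass zero. Apply the Cauchy–Schwarz inequality for this form and let $r\to1$. For $z_i\in\gamma(\mathbb D)$ and $\sum_ic_i=0$, we obtain
$$\Big|\sum_ic_iF_n(z_i)\Big|^2\le A\sum_{i,j}c_i\bar c_jG(z_i,z_j).$$
So the kernels (6) are CPD on $\gamma(\mathbb D)$, and $\gamma(0)\in\mathcal R$.

Now let $z\in\mathcal R$. In a small ball $B\subset\Omega$ around $z$, take a disc through $z$ in $L$ on which all the kernels (6) are CPD. For any $z'$ on it,
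$$|F_n(z')-F_n(z)|^2\le4A\sup_{B\times B}|G|\qquad\text{for all }n.$$
The series in (5) converges on $\mathbb D$ for $z$, so it does for $z'$. Thus $z'\in\mathcal N$, and the disc lies in $\mathcal R$.

*Step 2: behavior at infinity and at limit points.* The map $z\mapsto g_z-g_z(0)$, from $L$ to the continuous functions on $|t|\le1/2$, is affine. It is also injective. Indeed, if $z$ and $z'$ have the same image, then $z-z'$ is Hermitian-orthogonal to $\gamma(t)-\gamma(0)$ for $|t|\le1/2$, and hence for all $t\in\mathbb D$. These vectors span the direction space of $L$, so $z=z'$.

By (F3) and this injectivity, any subset of $\mathcal N$ on which $\ell$ is bounded is itself bounded. Thus $|\ell(z)|\to\infty$ as $|z|\to\infty$ in $\mathcal R$.

The set $\mathcal R$ is relatively closed in $\mathcal N$. So by (F4), for a point $z$ of $\overline{\mathcal R}\setminus\mathcal R$, the function $g_z$ is a constant belonging to $\Sigma$. By injectivity, there is at most one such point. Let $s_*\in\Sigma$ be the value of $\ell$ at that point, or any element of $\Sigma$ if there is no such point. Choose $s\in\Sigma$ with $s\ne s_*$, and put
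$$\varphi=\frac{\ell-s_*}{(\ell-s)^2}.$$
This function is holomorphic near $\overline{\mathcal R}$ and nowhere zero on $\mathcal R$. It vanishes on $\overline{\mathcal R}\setminus\mathcal R$ and tends to zero at infinity in $\mathcal R$. Lemma B.1 shows that $\mathcal R$ is empty, which contradicts $\gamma(0)\in\mathcal R$. ∎

*Proof of Theorem 2.1.* Suppose a local minimizer has infinite support, and let $p\in\mathbb S$ be an accumulation point of the support. If $M\ge2$, Lemma B.2 makes $p$ a cluster point of $\{H-J_T\}$ in $\mathcal V_\beta$, contrary to Proposition B.1. If $M=1$, then $H=2G_\lambda$, so $p$ is a cluster point of $G_\lambda$, contrary to Proposition B.2. ∎

### B.3 Proof of Theorem 2.2

Write $\rho=M\tau^{(d-1)/2}$. Constants depend only on $d$ and $\lambda$, unless a subscript indicates a further dependence. We first show that, for small $\rho$, no unit ball carries much mass.

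**Lemma B.4.** *If $\rho$ is below a sufficiently small constant, every stationary measure gives mass at most $C\tau^{(d-1)/2}$ to every ball of radius 1 in $\mathbb R^d$.*

*Proof.* Up to an additive constant, $\Psi(p)$ equals
$$W(p)=\mathbb E\log\Big(1+\frac{S_M(p)}\lambda\Big)+M\,\mathbb E\log\Big(1+\frac{k(U,p)}{\lambda+S_{M-1}(U)}\Big).$$
Both terms are nonnegative, and $W(p)\le(2M/\lambda)\,\mathbb E\,k(U,p)$. For $u\in\mathbb S$, the average of $k(u,p)$ over uniform $p\in\mathbb S$ is at most $C\tau^{(d-1)/2}$. Therefore $\min_{\mathbb S}W\le C\rho$, and stationarity gives $W\le C\rho$ on the support.

Let $p$ be a support point, and let $m$ be the mass of the closed ball of radius 2 around it. If some $V_i$ falls in that ball, then $S_M(p)\ge e^{-2}$. Hence
$$C\rho\ge\big(1-(1-m)^M\big)\log(1+e^{-2}/\lambda)\ge\tfrac12\min\{Mm,1\}\log(1+e^{-2}/\lambda).$$
For small $\rho$ this forces $Mm\le C'\rho$, that is, $m\le C'\tau^{(d-1)/2}$. Every unit ball that meets the support lies in such a ball of radius 2. ∎

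It follows that the second variation is close to the single-negative kernel, which bounds the number of support points in each cell.

**Lemma B.5.** *There are $c\in(0,1]$ and $N_0$ such that, if $\rho\le c$, every cube $p_0+[-1,1]^d$ contains at most $N_0$ points of the support of any local minimizer.*

*Proof.* For real $p,q$, put $e(p,q)=H(p,q)-2G_\lambda(p,q)$, so that
$$e(p,q)=\mathbb E\log\Big(1+\frac{S_{M-1}(p)}{\lambda+k(p,q)}\Big)+\mathbb E\log\Big(1+\frac{S_{M-1}(q)}{\lambda+k(p,q)}\Big).$$
Fix a cube and an integer $r\ge1$, and let $Y=\sum_{i<M}e^{-|V_i-p_0|^2/4}$. On the cube, $S_{M-1}$ and its derivatives of order at most $r$ are bounded by $C_rY$. By the chain rule, the two logarithms and their derivatives of order at most $r$ are bounded by $C_r(Y+Y^r)$.

Summing Lemma B.4 over a lattice of unit balls gives $\mathbb EY\le C\rho$, which is at most 1 for small $\rho$. The summands of $Y$ are independent and lie in $[0,1]$. Expanding $Y^r$ and grouping equal indices therefore gives $\mathbb EY^r\le C_r\,\mathbb EY$. Thus, on the product of the cube with itself,
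$$\|e\|_{C^r}\le C_r\rho.\tag{7}$$

Suppose the lemma fails. Then for each $j$, and for any prescribed $c_j>0$, some local minimizer with $\rho\le c_j$ has at least $j^{d+1}$ support points in one cube. Translate that cube to $[-1,1]^d$, which does not change $G_\lambda$. By the pigeonhole principle, some set $X_j$ of $j$ of these points lies in a subcube of side $2/j$.

Interpolate $e$ in each of its $2d$ variables, using as nodes the distinct values that the corresponding coordinate takes on $X_j$. This gives a real polynomial $E_j$ with $E_j(p,q)=E_j(q,p)$, of degree less than $j$ in each variable, that equals $e$ on $X_j\times X_j$. Its coefficients in Newton form are divided differences of $e$. These are bounded by $\|e\|_{C^{2dj}}$, however close the nodes are. By (7), we may choose $c_j$ so small that $|E_j|\le1/j$ on the complex polydisc of radius 2.

Along a subsequence, $X_j$ shrinks to a point $z\in[-1,1]^d$. The kernels $2G_\lambda(w,w')+E_j(w,\bar w')$ are CPD on $X_j$ by Lemma B.2, and converge uniformly to $2G_\lambda$ near $(z,z)$. By Lemma 2.1, $G_\lambda$ is CPD on a disc through $z$. This contradicts Proposition B.2. ∎

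It remains to treat temperatures bounded away from zero.

**Lemma B.6.** *For each $\beta_0$, the supports of all local minimizers with $M\le76$ and $0<\beta\le\beta_0$ have uniformly bounded size.*

*Proof.* Otherwise there are local minimizers $\mu_j$, with a common $M$ and with parameters $\beta_j\le\beta_0$, such that $N(\mu_j)\to\infty$. Pass to a subsequence along which $\beta_j\to\beta\ge0$ and $\mu_j\to\mu$ weakly in $\mathbb R^d$. By the pigeonhole principle and a further subsequence, there are sets $X_j\subset\operatorname{supp}\mu_j$ with $|X_j|\to\infty$ that shrink to a real point $z$, and $z^2=\beta$.

The kernels $H$ and $J_T$ of $\mu_j$ converge to those of $\mu$, uniformly near $(z,z)$, because their integrands are jointly continuous on a compact set. Lemma 2.1 gives a disc through $z$ on which $H$ is CPD, as is every $H-J_T$ if $M\ge2$. Property 2 of that lemma, applied to $w^2-\beta_j$, places the disc in $\mathcal V_\beta$. There are three cases.

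- If $M=1$, then $H=2G_\lambda$, which contradicts Proposition B.2.
- If $\beta=0$, then $\mu=\delta_0$, and $k(w,0)=1$ for $w\in\mathcal V_0$. So $H=2G_{\lambda+M-1}$ on the disc, which again contradicts Proposition B.2.
- If $M\ge2$ and $\beta>0$, the functions $\Psi$ of $\mu_j$ converge locally uniformly to that of $\mu$, so $\mu$ is stationary. Since $M-1\le75<m_*(1/\beta)$, this contradicts Proposition B.1. ∎

*Proof of Theorem 2.2.* Choose $c\le1$ small enough for Lemmas B.4 and B.5.

If $\rho\le c$, then $\tau\le1$, so $\tau^{-(d-1)/2}$ is comparable to $n_\tau$. The sphere $\mathbb S$ is covered by $Cn_\tau$ cubes of side 2. Lemma B.5 gives $N(\mu)\le CN_0n_\tau$, and Lemma B.4 bounds the mass of each point by $C/n_\tau$.

If $\rho>c$ and $M\le76$, then $\beta\le(76/c)^{2/(d-1)}$. So $n_\tau$ lies between 1 and a constant. Lemma B.6 bounds $N(\mu)$, and the mass bound holds once $C$ is large enough.

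The remaining claims follow from
$$-\log\max_p\mu(\{p\})\le\operatorname{Ent}(\mu)\le\log N(\mu).\qquad∎$$

### B.4 Proof of Corollary 2.1

Every probability measure on the sphere is the image of any given atomless one under a measurable map. Composing such a map with the assumed encoder preserves alignment, so every $\mu$ is the law of an aligned encoder. The first statement now follows from (1) and its variants in Section 2.1.

Suppose the second statement fails for some $\delta$. Then there is a sequence of encoders that violate it and whose losses tend to the optimum. By (1) and the weak continuity of the energy, a subsequence of their feature laws converges to a global minimizer. By Theorem 2.2, this minimizer is supported on at most $Cn_\tau$ points. The mass that the laws give to the open $\delta$-neighborhood of those points tends to 1, a contradiction. ∎
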